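# OPTIMAL SAMPLING FOR THE ACTIVE COORDINATES OF HIGH-DIMENSIONAL SPARSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f:[0,1]^d\to\mathbb R$ be a smooth function of only $k$ unknown coordinates. Schnass and Vybíral find these coordinates with probability $1-6e^{-L}$ from $\mathcal O(k(L+\log k)(L+\log d))$ non-adaptive samples. Their constant contains the factor $\kappa^4$, where $\kappa$ compares the maximal and the average size of the partial derivatives. We give a non-adaptive algorithm that succeeds with probability $1-e^{-L}$ from
$$\mathcal O\Big(\kappa k\Big(L+\log 2k+\frac{\log d}{\log R}\Big)\Big)$$
samples. It tolerates arbitrary bounded errors, and $R$ is the signal-to-noise ratio. Under mild conditions on the smoothness constants, we prove that this bound is optimal in all five parameters, and that the tolerated noise level is optimal up to a constant. For exact samples and $d\ge 2k$ we also determine the adaptive complexity, which is $\Theta(k+\kappa(L+\log k))$.

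*Index Terms*— High-dimensional function approximation, variable selection, randomised algorithm, sample complexity, lower bounds

## 1. INTRODUCTION

Suppose that each value of a function $f:[0,1]^d\to\mathbb R$ comes from an expensive experiment or simulation. Smoothness alone does not make the approximation of $f$ affordable when $d$ is large [1]. The situation improves if only $k<d$ of the inputs matter, that is, if
$$f(x)=g(x_I),\qquad I\subset\{1,\dots,d\},\quad |I|=k. \tag{1}$$
Once the active set $I$ is known, a classical problem in $k$ variables remains. This paper determines how many samples it takes to find $I$.

We use the smoothness parameters of Schnass and Vybíral [2]. For $0<\alpha\le C_1\le C_2$, let $\mathcal F$ be the class of twice continuously differentiable functions (1) with
$$\|\partial_if\|_1\ge\alpha,\qquad \|\partial_if\|_\infty\le C_1,\qquad \|\partial_i\partial_jf\|_\infty\le C_2\qquad(i,j\in I).$$
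A sample at $x$ returns $\tilde f(x)$, where $\tilde f$ is arbitrary subject to $|\tilde f-f|\le\eta$. All parameters are known to the algorithm. We put
$$\kappa=\frac{C_1}{\alpha},\qquad R=\frac{C_1^2}{C_2\eta},$$
with $R=\infty$ for exact samples.

A randomised algorithm has *confidence $L$* if it returns $I$ with probability at least $1-e^{-L}$ for all such $f$ and $\tilde f$. It is *non-adaptive* if it chooses all its points before seeing any value. Algorithms are measurable, samples are counted in the worst case, and logarithms are natural.

We briefly review earlier work. Deterministic approximation of functions (1) was studied in [3, 4]. The closest result to ours is Theorem 1 of [2], which was developed alongside the treatment of $f(x)=g(Ax)$ in [5]. It is non-adaptive and assumes exact samples. Its proof uses $m_X\asymp\kappa^2(L+\log k)$ base points and $m_\Phi\asymp\kappa^2k(L+\log(dm_X))$ directions at each of them.

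Later methods recover an entire sparse gradient, or a similar sparse vector, at every base point. Compressed sensing does this with $\mathcal O(k\log(ed/k))$ samples and underlies the results on sparse additive models in [6, 7]. The adaptive estimator of [8] uses $\mathcal O(k\log\log(d/k))$ samples. With exact values and sufficiently small steps, $2k$ directions suffice, as in Prony's method. On $\mathcal F$, each of these costs is multiplied by about $\kappa(L+\log k)$ random base points. Related but different problems are testing whether a function has the form (1) [9, 10, 11] and recovering the common support of random vectors [12]. We know of no earlier matching bounds for $\mathcal F$.

Our algorithm accumulates evidence over the base points without recovering any gradient. It borrows hashing from [13], and from [14] the idea of locating a coordinate by the ratio of two measurements. Our lower bounds use address variables that select independent random pieces of a function, as is done for Boolean functions in [10]. An additional difficulty here is that one exact real sample can carry arbitrarily many bits. We overcome it by letting some active variables mask the others.

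## 2. ALGORITHM

We distribute the coordinates at random into $2k$ buckets and move one bucket at a time. If a bucket contains a single active coordinate, then $f$ changes almost in proportion to the speed of that coordinate. We give all coordinates random speeds and reward those whose speeds agree with the observed changes.

Fix an accuracy $\delta>0$ and the step size $h=\delta/C_2$. For $x\in[0,1]^d$ let $s_i=1$ if $x_i\le1/2$ and $s_i=-1$ otherwise. These signs keep all points below inside the cube when $h\le 1/2$. One round has three steps.

1. Draw a point $x\in[0,1]^d$ and, for each coordinate $i$, a bucket $b(i)\in\{1,\dots,2k\}$ and labels $\tau_i^1,\tau_i^2\in[0,1]$. All draws are uniform and independent. Put $\tau_i^0=1$.

2. For each bucket $b$ and $\nu=0,1,2$ compute
$$y_b^\nu=\frac{\tilde f(x+h\varphi_b^\nu)-\tilde f(x)}{h},\qquad \varphi_b^\nu=\sum_{i:\,b(i)=b}s_i\tau_i^\nu e_i. \tag{2}$$

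3. Give coordinate $i$ the score $\min(|y^0_{b(i)}|,C_1)$ if
$$|y_{b(i)}^\nu-\tau_i^\nu y_{b(i)}^0|\le2\delta\qquad\text{for }\nu=1,2, \tag{3}$$
and the score $0$ otherwise.

The algorithm runs $T$ independent rounds and returns the coordinates whose total score exceeds $\alpha T/5$. It is non-adaptive and takes $(6k+1)T$ samples. The scores are computed in $\mathcal O(dT)$ operations.

Two probabilities have to be controlled: that an active coordinate scores too little, and that an inactive one scores too much. Only the second needs a union bound over $d$ coordinates, and it decays faster when $\delta$ is small.

**Theorem 1** *Let $L>0$, $0<\delta\le\alpha/105$ and $\eta\le\delta^2/(4C_2)$. With*
$$T=\Big\lceil20\kappa\Big(L+\log2k+\frac{\log d}{\log(C_1/\delta)}\Big)\Big\rceil$$
*the algorithm has confidence $L$. In particular, if $0\le\eta\le10^{-5}\alpha^2/C_2$, then confidence $L$ is achieved with*
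$$\mathcal O\Big(\kappa k\Big(L+\log2k+\frac{\log d}{\log R}\Big)\Big) \tag{4}$$
*non-adaptive samples. The implied constant is absolute.*

For lower bounds the class must be rich enough. We assume
$$k\ge2,\quad L\ge3,\quad \kappa\ge2^{10},\quad \frac{C_2}{C_1}\ge K(\kappa L)^{1/t},\quad\text{where } t=\lfloor(k/2)^{1/3}\rfloor \tag{5}$$
and $K$ is an absolute constant. For example, the last condition holds whenever $C_2\ge2KC_1$ and $\kappa L\le2^t$.

**Theorem 2** *Assume (5). If $0\le\eta\le10^{-5}\alpha^2/C_2$, then every non-adaptive algorithm with confidence $L$ needs at least*
$$c\,\kappa k\Big(L+\log k+\frac{\log d}{\log R}\Big)$$
*samples, where $c>0$ is absolute. If $\eta\ge16\alpha^2/C_2$, then no algorithm, adaptive or not, has confidence $L$.*

For exact samples, adaptivity turns the remaining product into a sum.

**Theorem 3** *Let $\eta=0$ and $L>0$. There is an adaptive algorithm with confidence $L$ that takes at most*
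$$3k+4\lceil2\kappa(L+\log2k)\rceil$$
*samples. If (5) holds and $d\ge2k$, then every algorithm with confidence $L$ needs at least $c\,(k+\kappa(L+\log k))$ samples, where $c>0$ is absolute.*

We discuss these results in Section 4.

## 3. PROOF

### 3.1. Proof of Theorem 1

For the active coordinates we use the following inequality.

**Proposition 1 (Chernoff's inequality, [15])** *Let $Y$ be a sum of independent random variables with values in $[0,1]$, and let $\mathbb EY\ge\mu>0$. Then $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$.*

Let $z_b^\nu$ be the quotient (2) formed with $f$ instead of $\tilde f$. Then
$$|y_b^\nu-z_b^\nu|\le2\eta/h\le\delta/2. \tag{6}$$

*Active coordinates.* Let $i\in I$. With probability at least $1/2$, independently of $x$, the bucket $b=b(i)$ contains no other active coordinate. In that case Taylor's formula gives $|z_b^\nu-\tau_i^\nu s_i\partial_if(x)|\le hC_2/2=\delta/2$, and hence
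$$|y_b^\nu-\tau_i^\nu s_i\partial_if(x)|\le\delta\qquad(\nu=0,1,2).$$
Thus (3) holds, and the score is at least $(|\partial_if(x)|-\delta)_+$.

The $T$ scores of $i$ are therefore bounded below by independent variables with values in $[0,C_1]$ and mean at least $(\alpha-\delta)/2\ge2\alpha/5$. Proposition 1 gives
$$\mathbb P(i\text{ is not returned})\le e^{-T/(20\kappa)}. \tag{7}$$

*Inactive coordinates.* Let $i\notin I$ and $b=b(i)$. Condition on all draws of the round except $\tau_i^1,\tau_i^2$. This fixes the numbers $z_b^\nu$, because $f$ does not depend on $x_i$. By (3) and (6), the score of $i$ is at most
$$W=\lambda\cdot\mathbf 1\{|z_b^\nu-\tau_i^\nu z_b^0|\le3\delta\text{ for }\nu=1,2\},\qquad\lambda=\min(|z_b^0|+\delta/2,\,C_1).$$
The variable $W$ does not involve the noise.

Put $\beta=7\delta$. If $\lambda\ge\beta$, then $|z_b^0|\ge13\lambda/14$. Each of the two conditions in $W$ then confines a label to an interval of length $6\delta/|z_b^0|\le\beta/\lambda$. Using $e^u-1\le ue^u$, we obtain for every $\theta>0$ the conditional estimate
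$$\mathbb Ee^{\theta W}-1\le\min\Big(1,\frac{\beta^2}{\lambda^2}\Big)\,\theta\lambda e^{\theta\lambda}. \tag{8}$$

Choose $\theta=C_1^{-1}\log(C_1/\beta)$, so that $\theta\beta\le1/e$. The right-hand side of (8) is increasing in $\lambda$ on $[0,\beta]$ and convex on $[\beta,C_1]$. Its values at $\beta$ and $C_1$ are $\theta\beta e^{\theta\beta}$ and $\theta\beta$. It is therefore at most $\frac32\theta\beta\le\theta\alpha/10$.

Hence $\mathbb Ee^{\theta W}\le e^{\theta\alpha/10}$. The variables $W$ of different rounds are independent, so Markov's inequality gives
$$\mathbb P(i\text{ is returned})\le e^{-\theta\alpha T/10}=\Big(\frac{7\delta}{C_1}\Big)^{T/(10\kappa)}\le\Big(\frac{\delta}{C_1}\Big)^{T/(20\kappa)}. \tag{9}$$
The last step uses $C_1/\delta\ge49$.

We sum (7) over the active coordinates and (9) over the others. By the choice of $T$, each sum is at most $e^{-L}/2$.

To obtain (4) for $\eta>0$, take $\delta=2\sqrt{\eta C_2}$. Then $\delta\le\alpha/105$ and $C_1/\delta=\sqrt R/2\ge R^{1/3}$. For $\eta=0$, take $\delta=\alpha/(105d)$. ∎

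### 3.2. A family of hard functions

Assume (5) and put
$$m=t^3\le k/2,\qquad\omega=C_2/C_1,\qquad p=128/\kappa\le1/8.$$
The coordinates $A=\{1,\dots,m\}$ will select one of many cells. To construct the cells we use Ball's theorem on sections of the cube.

**Proposition 2 ([16])** *If $x$ is uniform on a unit cube and $u$ is a Euclidean unit vector, then $\langle u,x\rangle$ has a density bounded by $\sqrt2$.*

**Lemma 1** *If $K$ is large enough, then $\omega\ge4$ and there are $M\ge\kappa(L+\log2k)$ smooth functions $\psi_a:\mathbb R^m\to[0,1]$ with disjoint supports such that*
$$\int_{[0,1]^m}\psi_a\ge\frac1{2M},\qquad|\partial_i\psi_a|\le\omega,\qquad|\partial_i\partial_j\psi_a|\le\omega^2.$$

*Proof.* Split the $m$ coordinates into $t$ groups of size $t^2$, with sums $\sigma_1,\dots,\sigma_t$. For a uniform point these sums are independent and have a common density bounded by $\sqrt2/t$. Divide their range into $q$ intervals of probability $1/q$. Each interval has length at least $1/(\sqrt2q)$.

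For the $j$-th interval choose a smooth $\chi_j$ with values in $[0,1]$ and support in its interior. We require $\chi_j=1$ at all points of the interval at distance at least $1/(8q)$ from its ends. This is possible with $|\chi_j'|\le K_0q$ and $|\chi_j''|\le(K_0q)^2$, where $K_0\ge1$ is absolute. The two end zones together have probability at most $1/(2tq)$.

The $M=q^t$ products $\chi_{j_1}(\sigma_1)\cdots\chi_{j_t}(\sigma_t)$ thus have disjoint supports and integrals at least $(1-\frac1{2t})^t/M\ge1/(2M)$. The derivative bounds hold for $q=\lfloor\omega/K_0\rfloor$.

Take $K=12K_0$. Then $q\ge6(\kappa L)^{1/t}$, so $M\ge6^t\kappa L$. Finally, $k<2(t+1)^3$ implies $6^t\ge1+\log2k$. ∎

We say that $x$ lies in cell $a$ if $x_A\in\operatorname{supp}\psi_a$. Let $U=\{m+1,\dots,d\}$. For a matrix $\xi$ with rows $\xi_a\in[0,1]^U$, $a=1,\dots,M$, define
$$f_\xi(x)=\frac{C_1}2\sum_{j\in A}x_j+\frac{C_1}{4\omega}\sum_{a=1}^M\psi_a(x_A)\sin\big(\omega\langle\xi_a,x_U\rangle\big). \tag{10}$$

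**Lemma 2** *Suppose that the non-zero columns of $\xi$ form a set $J$ of size $k-m$, and that each has at least $pM/2$ entries in $[1/2,1]$. Then $f_\xi\in\mathcal F$, with active set $A\cup J$.*

*Proof.* Every point lies in at most one cell. Hence $C_1/4\le\partial_jf_\xi\le3C_1/4$ for $j\in A$, and $|\partial_if_\xi|\le C_1/4$ for $i\in U$. All second partial derivatives are bounded by $C_1\omega/4\le C_2$.

For $\gamma\ge2$ and real $\gamma'$ we have
$$\int_0^1|\cos(\gamma u+\gamma')|\,du\ge\int_0^1\cos^2(\gamma u+\gamma')\,du\ge\frac12-\frac1{2\gamma}\ge\frac14. \tag{11}$$
A cell with $\xi_{a,i}\ge1/2$ therefore contributes at least $\frac{C_1}4\cdot\frac12\cdot\frac1{2M}\cdot\frac14$ to $\|\partial_if_\xi\|_1$. For $i\in J$ the total is at least $pC_1/128=\alpha$. ∎

### 3.3. Proof of Theorem 2

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$ for the squared Hellinger distance. It is convex in each argument and does not increase when the same random map is applied to both laws. We need three standard facts about testing.

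**Proposition 3 (see [17, Chapter 2])** *Suppose that a rule for choosing among $r\ge2$ laws $P_\ell$ errs with probability $\epsilon_\ell$ under $P_\ell$. Let $\bar\epsilon$ be the average error. Then, for $\ell\ne\ell'$ and every law $P_*$,*
$$\epsilon_\ell+\epsilon_{\ell'}\ge\frac12\Big(\int\sqrt{dP_\ell\,dP_{\ell'}}\Big)^2,\qquad(1-\bar\epsilon)\log r\le\log2+\frac1r\sum_\ell\mathrm{KL}(P_\ell\|P_*).$$
*Moreover, $\mathrm{KL}(P\|Q)\le\int(dP/dQ-1)^2\,dQ$ whenever $P\ll Q$.*

**Lemma 3** *Let $P_*=\bigotimes_aP_{*,a}$ and $P_\ell=\bigotimes_aP_{\ell,a}$ be finite products, where $\ell$ takes $r\ge2$ values and $P_{*,a}\ge(1-p)P_{\ell,a}$. Then $H^2(P_{\ell,a},P_{*,a})\le2p$. Put*
$$D_\ell=\sum_aH^2(P_{\ell,a},P_{*,a}),\qquad\bar D=\frac1r\sum_\ell D_\ell.$$
*If some rule identifies $\ell$ with average error at most $3e^{-L}$, then $L+\log r\le82\bar D$.*

*Proof.* The first claim follows from $\int\sqrt{dP_{\ell,a}\,dP_{*,a}}\ge\sqrt{1-p}\ge1-p$. By the triangle inequality,
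$$H^2(P_{\ell,a},P_{\ell',a})\le2H^2(P_{\ell,a},P_{*,a})+2H^2(P_{\ell',a},P_{*,a})\le8p\le1.$$
Since $1-u/2\ge e^{-u}$ on $[0,1]$, multiplying over $a$ gives $\int\sqrt{dP_\ell\,dP_{\ell'}}\ge e^{-2D_\ell-2D_{\ell'}}$.

Average the first inequality of Proposition 3 over all pairs. Jensen's inequality yields $6e^{-L}\ge\frac12e^{-8\bar D}$. As $L\ge3$, we get
$$\bar D\ge(L-\log12)/8\ge L/48\ge1/16.$$

The density $u=dP_{\ell,a}/dP_{*,a}$ is at most $8/7$, so $(u-1)^2\le5(\sqrt u-1)^2$. Hence $\mathrm{KL}(P_\ell\|P_*)\le5D_\ell$. The second inequality of Proposition 3 now gives $\frac12\log r\le\log2+5\bar D\le17\bar D$. Together with $L\le48\bar D$, this proves the lemma. ∎

The next lemma shows how random coefficients mask a further variable. Let $w$ be the probability density that equals $4\sin^2(2\pi u)$ for $u\in[1/2,1]$ and vanishes elsewhere.

**Lemma 4** *Let $\Phi$ be a matrix with columns indexed by $S\cup\{\ell\}$, where $\ell\notin S$. Let $\Pi$ be the orthogonal projection onto its row space, and let $\Lambda=\Pi_{\ell\ell}$. Let $\zeta$ have $\zeta_\ell=0$ and independent entries of density $w$ on $S$. Then the laws of $\Phi\zeta$ and $\Phi(\zeta+e_\ell)$ satisfy $H^2\le80\Lambda$.*

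*Proof.* We may assume $\Lambda\le1/2$. The vector
$$v=e_\ell-\frac{e_\ell-\Pi e_\ell}{1-\Lambda}$$
satisfies $v_\ell=0$ and $\Phi v=\Phi e_\ell$. Since $\|\Pi e_\ell\|_2^2=\Lambda$, we have $\|v\|_2^2=\Lambda/(1-\Lambda)\le2\Lambda$. It suffices to compare the laws of $\zeta$ and $\zeta+v$ on $\mathbb R^S$.

Let $F$ be the square root of the density of $\zeta$. It is Lipschitz and compactly supported. Its partial derivatives are orthogonal in $L_2$, because $\int\sqrt w\,(\sqrt w)'=0$. Each has squared norm $\int((\sqrt w)')^2=4\pi^2$. Consequently
$$\|F(\cdot-v)-F\|_2^2\le\|\langle v,\nabla F\rangle\|_2^2=4\pi^2\|v\|_2^2\le80\Lambda.\qquad∎$$

Now consider a non-adaptive algorithm with confidence $L$ and $n$ samples.

*The term $\kappa k(L+\log k)$.* We answer with exact values. Let $V=\{m+1,\dots,k+1\}$. Draw a uniform subset $S\subset V$ of size $\lfloor k/4\rfloor$, and then a uniform $\ell\in V\setminus S$. There are $r\ge k/4+1$ choices for $\ell$, so $r\ge2$ and $L+\log r\ge(L+\log k)/2$.

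Given $S$ and $\ell$, draw the entries of $\xi$ independently:

- for $i\in S$, the entry $\xi_{a,i}$ has density $w$;
- for $i\in V\setminus(S\cup\{\ell\})$, it is $1$ with probability $p$ and $0$ otherwise;
- all other entries are $0$.

By Proposition 1, the hypothesis of Lemma 2 fails with probability at most $ke^{-pM/8}\le e^{-L}/2$. When it holds, the active set is $\{1,\dots,k+1\}\setminus\{\ell\}$. The algorithm thus identifies $\ell$ with error at most $\frac32e^{-L}$. Fix its random choices so that this remains true. The sample points are now fixed.

Suppose $n_a$ of them lie in cell $a$, and let $\Phi_a$ be the matrix whose rows are their parts $x_U$. By (10), all sample values are known functions of the vectors $\Phi_a\xi_a$. Given $S$ and $\ell$, these vectors are independent. Call their laws $P_{\ell,a}$.

Let $P_{*,a}$ be the law obtained when all columns in $V\setminus S$, including $\ell$, have Bernoulli entries. It does not depend on $\ell$, and
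$$P_{*,a}=(1-p)P_{\ell,a}+pP'_{\ell,a},$$
where $P'_{\ell,a}$ is $P_{\ell,a}$ translated by $\Phi_ae_\ell$.

Let $\Lambda_{\ell,a}$ be the number from Lemma 4 for the columns $S\cup\{\ell\}$ of $\Phi_a$. The other columns add an independent vector that has the same law under $P_{\ell,a}$ and $P'_{\ell,a}$. Lemma 4 and convexity therefore give
$$H^2(P_{\ell,a},P_{*,a})\le80p\,\Lambda_{\ell,a}.$$

Conditionally on the set $S\cup\{\ell\}$, the projection in Lemma 4 is fixed and $\ell$ is uniform in this set. The trace of the projection is at most $n_a$. Hence
$$\mathbb E\Lambda_{\ell,a}\le\frac{n_a}{|S|+1}\le\frac{4n_a}k,\qquad\text{and so}\qquad\mathbb E_S\bar D\le\frac{320pn}k.$$

By Markov's inequality, there is a set $S$ for which $\bar D\le960pn/k$ and the conditional error is at most $3e^{-L}$. Lemma 3 now shows that
$$n\ge c_1\kappa k(L+\log k) \tag{12}$$
with an absolute $c_1>0$.

*The term $\kappa k\log d/\log R$.* Let $\eta>0$, so that $10^5\le R<\infty$. Draw independently a uniform set $Z$ of $\lceil pM/2\rceil\le pM$ cells and a uniform set $J\subset U$ of size $k-m$. Put $\xi_{a,i}=1$ for $(a,i)\in Z\times J$ and $\xi_{a,i}=0$ otherwise. Then $f_\xi\in\mathcal F$ by Lemma 2.

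Define $\tilde f$ by rounding the second term of (10) to a nearest multiple of $\eta$. That term has modulus at most $R\eta/4$, so its rounded version takes at most $R$ values. It vanishes outside the cells of $Z$.

Fix the random choices of the algorithm so that its error over $(Z,J)$ is at most $e^{-3}$. On average, at most $pn$ sample points lie in the cells of $Z$. By Markov's inequality, some $Z$ contains at most $2pn$ points and has conditional error at most $1/2$. For this $Z$ there are at most $R^{2pn}$ possible lists of answers, and at least half of all sets $J$ are identified. Therefore
$$R^{2pn}\ge\frac12\binom{d-m}{k-m}\ge\frac12\Big(\frac dk\Big)^{k/2}.$$
Taking logarithms gives
$$\kappa k\,\frac{\log d}{\log R}\le512n+\kappa k(1+\log k).$$
Together with (12), this proves the first assertion.

*Large noise.* For $\ell\in\{k,k+1\}$ consider
$$f_\ell(x)=\alpha\sum_{j<k}x_j+\frac{16\alpha^2}{C_2}\sin\Big(\frac{C_2x_\ell}{4\alpha}\Big).$$
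By (11) both functions belong to $\mathcal F$, and their active sets differ. If $\eta\ge16\alpha^2/C_2$, then $\tilde f(x)=\alpha\sum_{j<k}x_j$ is admissible for both. Every algorithm fails on one of them with probability at least $1/2$. ∎

### 3.4. Proof of Theorem 3

*Upper bound.* We use weights of very different sizes, so that a single unknown coordinate dominates each difference. Put
$$T=\lceil2\kappa(L+\log2k)\rceil,\quad N=\lceil2Tk^2e^L\rceil,\quad\rho=\frac1{8kd},\quad h=\frac{\rho^{N+1}\alpha}{k^2C_2}.$$
Draw $T$ uniform base points and uniform exponents $N_1,\dots,N_d\in\{1,\dots,N\}$, all independently.

Start with $J=\emptyset$. At a base point $x$, sample $f(x)$ and make the following attempt.

1. Compute the difference quotients $y$ and $y'$ with step $h$ in the directions $\sum_{i\notin J}s_i\rho^{N_i}e_i$ and $\sum_{i\notin J}(i/d)s_i\rho^{N_i}e_i$.
2. If $y\ne0$, round $d\cdot y'/y$ to a nearest integer $j$.
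3. If $j\in\{1,\dots,d\}\setminus J$ and $f(x+hs_je_j)\ne f(x)$, add $j$ to $J$ and make another attempt at $x$. In all other cases go to the next base point.

At the end, return $J$. Step 3 ensures that $J\subseteq I$ throughout. There are thus at most $k+T$ attempts and at most $3k+4T$ samples.

For $i\in I$ and uniform $x$ we have $\mathbb P(|\partial_if(x)|\ge\alpha/2)\ge1/(2\kappa)$. So, except with probability $e^{-L}/2$, every $i\in I$ satisfies this inequality at some base point.

Next put $u_i=s_i\rho^{N_i}\partial_if(x)$. If $i\ne i'$ and $u_i,u_{i'}\ne0$, then the event $\rho<|u_i/u_{i'}|<1/\rho$ leaves at most two values for $N_i$, given $x$ and $N_{i'}$. Except with probability $Tk^2/N\le e^{-L}/2$, no such event occurs at any base point.

Assume that neither exception occurs. Consider an attempt at which some $i\notin J$ has $|\partial_if(x)|\ge\alpha/2$. Let $i^*\notin J$ maximise $|u_i|$ and put $\mu=|u_{i^*}|\ge\rho^N\alpha/2$. All other $u_i$ with $i\notin J$ have modulus at most $\rho\mu$. The Taylor errors in $y$ and $y'$ are at most $hk^2C_2/2\le\rho\mu$. Hence
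$$|y|\ge(1-k\rho)\mu\ge\tfrac78\mu,\qquad|d\cdot y'-i^*y|\le(k+1)d\rho\mu\le\tfrac14\mu.$$
It follows that $j=i^*$. Step 3 accepts this index, since $|\partial_{i^*}f(x)|\ge\mu>hC_2/2$.

The algorithm therefore leaves a base point only after it has found all coordinates with $|\partial_if(x)|\ge\alpha/2$. It ends with $J=I$.

*The term $\kappa(L+\log k)$.* Consider an algorithm with confidence $L$ and $n$ samples. Use the random function from the proof of (12), now with $S=\emptyset$. When the algorithm first visits a cell $a$, reveal the whole row $\xi_a$.

Given $\ell$, the rows are independent with a common law $Q_\ell$. The algorithm can thus be simulated from $n$ independent draws from $Q_\ell$, used in the order of first visits. Let $Q_*$ be the law of a row with Bernoulli entries on all of $V$. Then $Q_*\ge(1-p)Q_\ell$. Lemma 3 applies with $\bar D\le2pn$ and gives $n\ge c_2\kappa(L+\log k)$.

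*The term $k$.* Let $I$ be a uniform $k$-subset of $\{1,\dots,2k\}$. Let $\xi\in\mathbb R^d$ have independent entries, uniform on $[1/2,1]$ for $i\in I$ and zero otherwise. Then $f(x)=C_1\langle\xi,x\rangle$ belongs to $\mathcal F$. Fix the random choices of the algorithm so that it succeeds with probability at least $1/2$. We may assume $1\le n\le k$.

The *run* of a vector $z\in\mathbb R^d$ is the list of points and answers produced on the function $C_1\langle z,\cdot\rangle$. A run *resolves* a subspace $X$ if no non-zero vector of $X$ is orthogonal to all its points.

**Lemma 5** *Let $F,F'$ be translates of a subspace $X$, and let $E\subseteq F'$ be a Borel set. Let $G$ consist of those vectors in $F$ whose run resolves $X$ and equals the run of some $z\in E$. Then $\operatorname{vol}G\le\operatorname{vol}E$, where volume is taken in dimension $\dim X$.*

*Proof.* The matching $z$ is the unique solution in $F'$ of a linear system given by the run, so $G$ is Borel. We use induction on the number of samples. With no samples, $G$ is empty unless $X=\{0\}$. In that case volume is counting measure and the claim is clear.

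Let $x$ be the first sample point. If $x\perp X$, then the first answer is constant on $F$ and on $F'$. Either the two constants differ and $G$ is empty, or we may delete this sample.

Otherwise, each value of the first answer cuts out slices of $F$ and $F'$ that are translates of $X\cap x^\perp$. Apply the induction hypothesis to these slices and the rest of the algorithm. Then integrate over the answer. The Jacobian is the same for $F$ and $F'$. ∎

For $B\subseteq I$, let $E_{B,I}$ be the set of all $z\in\mathbb R^B$ with $z\ge0$ and $\|z\|_1\le k$ on which the algorithm returns $I$.

Suppose that the algorithm succeeds on $\xi$, and let $\Phi$ be the matrix whose rows are its sample points. Take a basic optimal solution of the linear programme
$$\min\Big\{\sum_iz_i:\ z\in\mathbb R^I,\ z\ge0,\ \Phi z=\Phi\xi\Big\}.$$
The columns of $\Phi$ indexed by its support $B$ are linearly independent. Thus $|B|\le n$ and the run of $\xi$ resolves $\mathbb R^B$. Moreover, $z$ has the same run as $\xi$, and $\|z\|_1\le\|\xi\|_1\le k$. Hence $z\in E_{B,I}$.

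For a fixed $B\subseteq I$, condition on the entries of $\xi$ outside $B$. Then $\xi$ has density at most $2^{|B|}$ on a translate of $\mathbb R^B$. Lemma 5 and a union bound give
$$\mathbb P(\text{success}\mid I)\le\sum_{B\subseteq I,\ |B|\le n}2^{|B|}\operatorname{vol}E_{B,I}.$$
For fixed $B$ of size $j$, the sets $E_{B,I}$ are disjoint and lie in a simplex of volume $k^j/j!$. Summing over $I$, we obtain
$$2^{k/2}\le\frac12\binom{2k}k\le\sum_{j=0}^n\binom{2k}j\frac{(2k)^j}{j!}\le\Big(\sum_{j=0}^n\frac{(2k)^j}{j!}\Big)^2\le\Big(\frac{2ek}n\Big)^{2n}.$$
Since $u\log(2e/u)\to0$ as $u\to0$, this forces $n\ge c_3k$ with an absolute $c_3>0$. The two lower bounds together prove the theorem. ∎

## 4. CONCLUSION

Theorem 1 improves the bound of [2] within the same non-adaptive model. The product $(L+\log k)(L+\log d)$ becomes a sum, and $\kappa^4$ becomes $\kappa$. The samples may carry arbitrary bounded errors, and none is taken outside the cube. Under (5), Theorem 2 shows that only the absolute constant in (4) can still be improved. As in [2], the cost of approximating $g$ afterwards is added to (4).

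The step size governs the dependence on $d$.

- The step $h=\alpha/(105C_2)$ depends on neither $k$ nor $d$, and already gives $\mathcal O(\kappa k(L+\log d))$ samples.
- With exact values and steps of order $k^{-3/2}$, as in [2], the bound becomes $\mathcal O(\kappa k(L+\log 2k+\log d/\log2k))$.
- With exact values and steps of order $1/d$, the dimension disappears. Prony's method also reaches this last order with sufficiently small steps. What is new in this case is the lower bound, and the fact that polynomial precision suffices.

Some restrictions like (5) are unavoidable. If $\kappa=1$, then $g$ is affine with slopes $\pm\alpha$, and the two exact samples at $0$ and $(3^{-1},\dots,3^{-d})$ determine $I$. If $L$ grows while everything else stays fixed, a finite grid eventually does better than (4), since it determines $I$ with certainty. We do not claim that the particular form of (5) is the weakest possible.

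Finally, Theorem 3 shows that for exact samples adaptivity saves a factor of order $\min(k,\kappa(L+\log k))$. Its algorithm uses extremely small steps and is not intended for computation. We leave open the optimal adaptive order for noisy samples.
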